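\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\scp}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\p}{\partial}

\title{Type-II variational principles for non-geometric rough paths\\ and applications to adjoint systems}
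\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the rough Type-II variational principle of Hu and Leok, which requires a geometric driver of H\"older exponent $\alpha>1/3$, to branched rough paths of any exponent $\alpha\in(0,1]$. We work with smooth Hamiltonians on $T^*\R^N$ and with controlled variations. We prove that the principle holds for all Hamiltonians if and only if the driver satisfies the tree relations of a symplectic Butcher series, and that these relations are also equivalent to conservation of the symplectic form. The critical points are then the solutions of the rough Hamilton's equations, up to changes of the Gubinelli derivatives that no rough integral detects. When position and momentum share one driver, the relations reduce to weak geometricity for $\alpha>1/3$ and are strictly weaker for $\alpha\le1/3$. When the momentum is given its own copy of the driver, every branched rough path can be extended so that they hold. This yields a variational adjoint system and sensitivity formulas for solutions of rough differential equations with smooth coefficients and an arbitrary branched driver. Finally, for systems without a separate drift term, we construct variational integrators of arbitrarily high pathwise order.
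\end{abstract}

\tableofcontents

\section{Introduction}
Gradients of an objective along a dynamical system are usually computed from an adjoint equation, solved backwards from a terminal condition. The state and its adjoint form a Hamiltonian system with Type-II boundary conditions, in which the initial position and the final momentum are given. The associated variational principle \cite{LZ11} accounts for the conservation laws behind adjoint sensitivity analysis and for the role of symplectic integrators in computing gradients \cite{SS16,TL24}.

For irregular signals, variational principles driven by geometric rough paths were introduced in \cite{CHLN22} and developed in \cite{DHP23}, and symplecticity of Hamiltonian flows driven by geometric Gaussian rough paths was proved in \cite{HHW18}. The closest work to ours is that of Hu and Leok \cite[Thm.~2.1]{HL26}. For a geometric rough path with $\alpha\in(\frac13,\frac12]$, they show that a controlled path is stationary for the Type-II action under smooth variations exactly when it satisfies Hamilton's equations in integral form. They leave open the case of non-geometric drivers, as well as the construction of higher order rough variational integrators.

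Non-geometric drivers, of which It\^o Brownian motion is the simplest example, are described at every regularity by branched rough paths \cite{Gub10}. An equation driven by a branched rough path can be rewritten as one driven by a geometric rough path of higher dimension \cite{HK15,BC19,BFT23}. This does not settle the Hamiltonian problem, because the correction vector fields of a Hamiltonian system need not be Hamiltonian. A similar difficulty is well understood in numerical analysis. Calvo and Sanz-Serna \cite{CS94} characterised the symplectic B-series by a relation on the Butcher product of trees, and coloured and partitioned versions are found in \cite{AMS97,Mur97} and \cite[Sec.~VI.7]{HLW06}.

The aim of this paper is to determine exactly which branched rough paths support the Type-II variational principle. The algebraic relations in the answer are those of \cite{CS94,AMS97,Mur97}. What we add is their equivalence with a variational principle on a space of controlled paths, the description of the critical set, and an extension theorem that makes the principle available for every branched rough path.

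\paragraph{Main contributions.}
Throughout, the phase space is $T^*\R^N$, the Hamiltonians are smooth, and $\alpha\in(0,1]$ is arbitrary. Theorem \ref{thm:main} gives a necessary and sufficient condition on the driver for the principle to hold for all Hamiltonians. It contains \cite[Thm.~2.1]{HL26}, and it gives more even in the setting of that theorem: controlled variations exclude the spurious stationary paths that smooth variations allow. Theorem \ref{thm:ext} shows that every branched rough path satisfies the condition once it is completed by a suitable second driver for the momentum. As consequences, we obtain adjoint conservation laws and sensitivities for arbitrary branched drivers in Proposition \ref{prop:adj} and Corollary \ref{cor:sens}. For systems without a separate drift term, Proposition \ref{prop:disc} gives variational integrators of pathwise order $(n+1)\alpha-1$ for every $n\ge\lfloor1/\alpha\rfloor$.

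\paragraph{Outline of the paper.}
\begin{itemize}
\item Section \ref{sec:VP} contains the variational principle, the extension theorem and the applications to adjoint systems.
\item Section \ref{sec:disc} constructs the variational integrators and proves their convergence.
\item Section \ref{sec:ex} gives three examples that delimit the results, and Section \ref{sec:concl} lists some remaining questions.
\item Appendix \ref{app} proves the analytic lemmas, including a fundamental lemma for controlled variations.
\end{itemize}

\section{Branched rough variational principles}\label{sec:VP}
In this section we first recall the calculus of branched rough paths and define the action. We then characterise the drivers for which the variational principle holds, show how to obtain such a driver from an arbitrary one, and specialise to adjoint systems.

\subsection{Branched rough paths and controlled paths}
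Fix $\alpha\in(0,1]$ and let $m=\lfloor1/\alpha\rfloor$, so that $m\alpha\le1<(m+1)\alpha$. For functions of $s\le t$ we write $A\approx B$ if $A-B=O(|t-s|^{(m+1)\alpha})$ uniformly. An additive function of the interval $[s,t]$ that is $\approx0$ vanishes.

Let $\mathcal A$ be a finite alphabet, and let $\F$ be the commutative algebra spanned by forests of non-planar rooted trees with vertices labelled by $\mathcal A$. The unit is the empty forest $\one$, and the degree $|u|$ of a forest is its number of vertices. The tree $[u]_\ell$ is obtained by joining the roots of $u$ to a new root labelled $\ell$, and $\bullet_\ell=[\one]_\ell$. The coproduct is the algebra morphism with $\Delta[u]_\ell=[u]_\ell\otimes\one+(\mathrm{id}\otimes[\,\cdot\,]_\ell)\Delta u$. The Butcher product of a tree with a forest is $[w]_\ell\circ u=[wu]_\ell$. We extend it bilinearly with the convention $\one\circ u=0$. We write $\pi_k$ for the projection onto degrees less than $k$, and $\pi=\pi_m$.

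An \emph{$\alpha$-H\"older branched rough path} on $[0,T]$ is a family of algebra morphisms $\Z_{s,t}:\F\to\R$ such that $\Z_{s,t}=(\Z_{s,r}\otimes\Z_{r,t})\Delta$ for $s\le r\le t$, and $\Z_{s,t}(u)=O(|t-s|^{|u|\alpha})$ for each forest $u$. Such data given in degrees at most $m$ extend uniquely to all degrees \cite{Gub10}. The algebra morphisms $\Gamma_{t,s}=(\Z_{s,t}\otimes\mathrm{id})\Delta$ are unitriangular with respect to the degree, and
\begin{equation}\label{eq:Gamma}
\Gamma_{t,r}\Gamma_{r,s}=\Gamma_{t,s},\qquad \Z_{r,t}\Gamma_{r,s}=\Z_{s,t},\qquad \Gamma_{t,s}[u]_\ell=\Z_{s,t}([u]_\ell)\one+[\Gamma_{t,s}u]_\ell .
\end{equation}

Consider an element of $\F$ of bounded degree that depends on times in an interval of length $h$. We say that it is $O_k$ if the coefficient of each forest $u$ is $O(h^{(k-|u|)\alpha})$. Orders add under the forest product and the Butcher product, and $[O_k]_\ell=O_{k+1}$. Evaluating $\Z$ over a subinterval on an $O_k$ term gives $O(h^{k\alpha})$.

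Fix $[t_0,t_1]\subset[0,T]$. A \emph{controlled path} is a map $\bs y:[t_0,t_1]\to\pi\F$ with $\bs y_t-\Gamma_{t,s}\bs y_s=O_m$. Controlled paths form a Banach space $\D$, normed by $|\bs y_{t_0}|$ plus the best constant in this estimate. The coefficient $y_t$ of $\one$ is the \emph{trace} of $\bs y$, and the other coefficients are its Gubinelli derivatives. We use two standard facts, see \cite[Sec.~8]{Gub10}, \cite[Sec.~3]{HK15} and \cite[Sec.~4]{Hai14}. Both remain true when the level $m$ is replaced by any larger integer.
\begin{itemize}
\item The product truncated by $\pi$ is continuous on $\D$. For $F\in C^\infty(\R^d)$, the composition $F(\bs y)=\pi\sum_k\frac1{k!}D^kF(y)(\bs y-y\one)^k$ maps bounded subsets of $\D^d$ to bounded subsets of $\D$.
\item There is a unique additive function $\int_s^t\bs y\,d\Z^\ell\approx\Z_{s,t}([\bs y_s]_\ell)$, and the error constant is $O(\|\bs y\|)$. The formula $(I_\ell\bs y)_t=\big(\int_{t_0}^t\bs y\,d\Z^\ell\big)\one+\pi[\bs y_t]_\ell$ defines a bounded operator on $\D$.
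\end{itemize}
By the first fact and Taylor's formula, $F:\D^d\to\D$ is smooth with derivative $\bs\xi\mapsto DF(\bs y)\bs\xi$, and $F(\bs y)-F(\bs y')$ lies in the ideal generated by the components of $\bs y-\bs y'$. Since $m\alpha\le1$, a Lipschitz function $\phi$ may be identified with $\phi\one\in\D$. We write $(I_0\bs y)_t=\int_{t_0}^ty_r\,dr$, where $0\notin\mathcal A$.

\subsection{Type-II branched variational principles}
Let $H,H_1,\dots,H_K\in C^\infty(T^*\R^N)$. To each index $i$ we attach a letter $i^+$, which drives the position, and a letter $i^-$, which drives the momentum. We treat two alphabets at once.
\begin{itemize}
\item The \emph{plain} alphabet is $\{1,\dots,K\}$, with $i^+=i^-=i$. This is the setting of \cite{HL26}.
\item The \emph{split} alphabet consists of $2K$ distinct letters $i^\pm$.
\end{itemize}
A \emph{driver} is an $\alpha$-H\"older branched rough path over either alphabet. Let $\mathcal T^\pm$ be the set of trees whose root label has the form $i^\pm$, and let $\D^\pm$ consist of the controlled paths with values in the span of $\one$ and $\mathcal T^\pm$. Note that $I_{i^\pm}\D\subset\D^\pm$. Our path space is
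\[
\mathcal P=(\D^+)^N\times(\D^-)^N\ni\bs\gamma=(\bs q,\bs p).
\]
For $\bs y\in\D$ and $\bs x\in\D^\pm$, Lemma \ref{lem:int} constructs a unique additive function
\begin{equation}\label{eq:germ}
\int_s^t\bs y\,d\bs x\approx y_sR^x_{s,t}+\Z_{s,t}(\bs x_s\circ\bs y_s),\qquad R^x_{s,t}:=x_t-\Z_{s,t}(\bs x_s).
\end{equation}
The Type-II action is the smooth functional on $\mathcal P$ given by
\begin{equation}\label{eq:action}
\mathfrak S(\bs\gamma)=\scp{p_{t_1}}{q_{t_1}}-\int_{t_0}^{t_1}\scp{\bs p}{d\bs q}+\int_{t_0}^{t_1}H(\gamma_t)\,dt+\sum_i\int_{t_0}^{t_1}H_i(\bs\gamma)\,d\Z^{i^+}.
\end{equation}
For the plain alphabet and $m=2$, the space $\mathcal P$ consists of all controlled paths, \eqref{eq:germ} is the usual integral of one controlled path against another, and \eqref{eq:action} is the action of \cite{HL26}.

We call $\bs\gamma$ a \emph{critical point} if the derivative $\delta\mathfrak S$ vanishes in every direction $(\delta\bs q,\delta\bs p)\in\mathcal P$ whose traces satisfy $\delta q_{t_0}=\delta p_{t_1}=0$. We call $\bs\gamma$ a \emph{solution} if the rough Hamilton's equations
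\begin{equation}\label{eq:ham}
\begin{split}
\bs q&=q_{t_0}+I_0\,\p_pH(\bs\gamma)+\sum_iI_{i^+}\,\p_pH_i(\bs\gamma),\\
\bs p&=p_{t_0}-I_0\,\p_qH(\bs\gamma)-\sum_iI_{i^-}\,\p_qH_i(\bs\gamma)
\end{split}
\end{equation}
hold as identities between controlled paths. This is the usual notion of solution of a rough differential equation (RDE).

\begin{definition}
A driver $\Z$ is \emph{balanced} if, for all $s\le t$,
\begin{align}
\Z_{s,t}([u]_{i^+})&=\Z_{s,t}([u]_{i^-})&&\text{for all $i$ and all forests $u$ with }|u|<m,\label{eq:B1}\\
\Z_{s,t}(u\circ v)+\Z_{s,t}(v\circ u)&=\Z_{s,t}(u)\,\Z_{s,t}(v)&&\text{for }u\in\mathcal T^+,\ v\in\mathcal T^-,\ |u|+|v|\le m.\label{eq:B2}
\end{align}
A controlled path $\bs e$ is \emph{null} if its trace is zero and $\int_s^t\bs e\bs g\,d\Z^\ell=0$ for all $\bs g\in\D$, $\ell\in\mathcal A$ and $s\le t$. A vector of controlled paths is null if its components are.
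\end{definition}

Null paths have to be allowed for, since a driver need not determine Gubinelli derivatives. For the zero driver, for example, the action does not depend on them at all.

\begin{theorem}[Branched Type-II variational principle]\label{thm:main}
Let $\alpha\in(0,1]$ and let $\Z$ be a plain or split driver on $[0,T]$. The following are equivalent, where (ii)--(iv) are required for every $N$, all smooth Hamiltonians and every $[t_0,t_1]\subset[0,T]$.
\begin{enumerate}[(i)]
\item $\Z$ is balanced.
\item A path $\bs\gamma\in\mathcal P$ is a critical point of $\mathfrak S$ if and only if it differs from a solution of \eqref{eq:ham} by a null path.
\item Every solution of \eqref{eq:ham} is a critical point of $\mathfrak S$.
\item Every family of solutions that depends smoothly in $\mathcal P$ on finitely many parameters satisfies $\rmd p_{t_0}\wedge\rmd q_{t_0}=\rmd p_{t_1}\wedge\rmd q_{t_1}$.
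\end{enumerate}
If $\Z$ is balanced, the solution in (ii) is unique and has the same trace and the same action as $\bs\gamma$. Moreover, stationarity under smooth variations alone is then equivalent to equality of the traces in \eqref{eq:ham}. If $\Z$ is not balanced, then (ii)--(iv) fail on some interval for $H=0$ and some polynomials $H_i$.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Denote the right hand side of \eqref{eq:ham} by $\Theta(\bs\gamma)\in\mathcal P$, and set $(\bs e^q,\bs e^p)=\bs\gamma-\Theta(\bs\gamma)$. The traces of $\bs e^q$ and $\bs e^p$ vanish at $t_0$. For any $(\delta\bs q,\delta\bs p)\in\mathcal P$, with all integrals over $[t_0,t_1]$,
\begin{align*}
\delta\mathfrak S={}&\scp{\delta p_{t_1}}{q_{t_1}}+\scp{p_{t_1}}{\delta q_{t_1}}-\int\scp{\delta\bs p}{d\bs q}-\int\scp{\bs p}{d\delta\bs q}\\
&+\int DH(\gamma)\,\delta\gamma\,dt+\sum_i\int DH_i(\bs\gamma)\,\delta\bs\gamma\,d\Z^{i^+}.
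\end{align*}
By Lemma \ref{lem:int}(c), we may integrate the fourth term by parts and replace $d\Z^{i^+}$ by $d\Z^{i^-}$ in the terms containing $\delta\bs q$. Parts (a) and (b) of that lemma then give
\begin{equation}\label{eq:var}
\delta\mathfrak S=\scp{p_{t_0}}{\delta q_{t_0}}+\scp{\delta p_{t_1}}{q_{t_1}}+\int\scp{\delta\bs q}{d\bs e^p}-\int\scp{\delta\bs p}{d\bs e^q}.
\end{equation}
For smooth variations the two integrals are Riemann--Stieltjes integrals against the traces, which proves the assertion about such variations. For controlled variations, Lemma \ref{lem:fund} shows that $\bs\gamma$ is critical if and only if $\bs\gamma-\Theta(\bs\gamma)$ is null.

By the same lemma, null paths form an ideal that is stable under integration. Hence
\begin{equation}\label{eq:cong}
\bs\gamma-\bs\gamma'\text{ null}\quad\Longrightarrow\quad\Theta(\bs\gamma)-\Theta(\bs\gamma')\text{ null}.
\end{equation}
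If $\bs\gamma'$ is a solution and $\bs\gamma-\bs\gamma'$ is null, then $\bs\gamma-\Theta(\bs\gamma)=(\bs\gamma-\bs\gamma')+(\Theta(\bs\gamma')-\Theta(\bs\gamma))$ is null, so $\bs\gamma$ is critical.

Conversely, let $\bs\gamma$ be critical and put $\bs\gamma^k=\Theta^k(\bs\gamma)$. By \eqref{eq:cong}, every $\bs\gamma^{k+1}-\bs\gamma^k$ is null, so all the iterates have the same trace. For $j\ge1$, the part of degree $j$ of $\Theta(\bs\gamma)_t$ depends only on the parts of degree less than $j$ of $\bs\gamma_t$. By induction, $\bs\gamma^{k+1}$ and $\bs\gamma^k$ agree in all degrees up to $k$. Therefore $\bs\gamma^{m-1}$ is a solution, and it differs from $\bs\gamma$ by a null path. The same triangular structure shows that a solution is determined by its trace, which gives uniqueness. The segment from $\bs\gamma$ to $\bs\gamma^{m-1}$ consists of critical points with common boundary data, so $\mathfrak S$ is constant on it.

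\emph{(ii) implies (iii)} because the zero path is null.

\emph{(iii) implies (iv).} For smooth variations, the integration by parts above is classical and needs no assumption on $\Z$. Thus \eqref{eq:var} holds for smooth variations and any driver, provided that $\bs e^p$ is defined with $I_{i^+}$ in place of $I_{i^-}$. At a critical point, compactly supported smooth variations show that the traces of $\bs e^q$ and of this modified $\bs e^p$ vanish. It follows that
\begin{equation}\label{eq:onshell}
\delta\mathfrak S=\scp{p_{t_0}}{\delta q_{t_0}}+\scp{\delta p_{t_1}}{q_{t_1}}
\end{equation}
for constant variations. Every element of $\mathcal P$ is the sum of a constant and a variation with $\delta q_{t_0}=\delta p_{t_1}=0$, so \eqref{eq:onshell} holds in all directions. Along a smooth family of solutions we obtain $\rmd\mathfrak S=p_{t_0}\rmd q_{t_0}+q_{t_1}\rmd p_{t_1}$, and (iv) follows on applying $\rmd$.

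\emph{(iv) implies (i).} As in the theory of B-series \cite{CS94}, we test with polynomial Hamiltonians built from trees. Take $H=0$ and $[t_0,t_1]=[s,t]$. For a forest $u$ with $|u|<m$, the path $\Gamma_{\cdot,s}u$ is controlled. By \eqref{eq:Gamma}, the quantity $\Z_{r,r'}([\Gamma_{r,s}u]_\ell)=\Z_{s,r'}([u]_\ell)-\Z_{s,r}([u]_\ell)$ is already additive, so
\begin{equation}\label{eq:treeint}
I_\ell(\Gamma_{\cdot,s}u)=\pi\Gamma_{\cdot,s}[u]_\ell .
\end{equation}
We first realise $\Gamma_{\cdot,s}u$ inside a Hamiltonian system. Introduce a degree of freedom $(q_x,p_x)$ for each vertex $x$ of $u$. If $x$ has label $j^+$, put $(z_x,w_x)=(q_x,p_x)$. If it has label $j^-$, put $(z_x,w_x)=(p_x,-q_x)$. For the plain alphabet use the first choice. In either case add to $H_j$ the term
\[
w_x\prod_{y\text{ a child of }x}z_y .
\]
No other term will contain $w_x$, so the equation for $z_x$ is $dz_x=\prod_yz_y\,d\Z^{\ell}$, where $\ell$ is the label of $x$. Start all $z_x,w_x$ from zero, and let $G_u$ be the product of the $z_x$ over the roots of $u$. By \eqref{eq:treeint} and induction from the leaves, $G_u=\Gamma_{\cdot,s}u$ along the solution.

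To prove \eqref{eq:B1}, add two further degrees of freedom and add $q_1p_2G_u$ to $H_i$. Start from $q_1=\lambda$ and $p_2=\mu$, with all other coordinates zero. Then $q_1$ and $p_2$ are constant, and at time $t$
\[
p_1=-\mu\,\Z_{s,t}([u]_{i^-}),\qquad q_2=\lambda\,\Z_{s,t}([u]_{i^+}).
\]
The only $w$ variable on the right hand side of the equation for $w_x$ is that of the parent of $x$. These variables are therefore found by successive integrations, starting from the roots, and we obtain a family of solutions that is polynomial in $(\lambda,\mu)$. The $z_x$ do not depend on $(\lambda,\mu)$, so the vertex variables do not contribute to $\rmd p\wedge\rmd q$. This form is zero at time $s$, and at time $t$ it equals
\[
\big(\Z_{s,t}([u]_{i^+})-\Z_{s,t}([u]_{i^-})\big)\,\rmd\mu\wedge\rmd\lambda .
\]
Hence (iv) implies \eqref{eq:B1}.

To prove \eqref{eq:B2}, write $u=[u']_{i^+}$ and $v=[v']_{j^-}$, and use disjoint sets of vertex variables for $u'$ and $v'$. Add three further degrees of freedom, add $q_1p_3G_{u'}$ to $H_i$, and add $-q_2q_3G_{v'}$ to $H_j$. Start from $q_1=\lambda$ and $q_2=\mu$, with all other coordinates zero. Then $q_1$ and $q_2$ are constant, $\bs q_3=\lambda\Gamma_{\cdot,s}u$ and $\bs p_3=\mu\Gamma_{\cdot,s}v$. By \eqref{eq:treeint} and \eqref{eq:B1}, at time $t$ we have
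\[
p_1=-\mu\,\Z_{s,t}([u'v]_{i^-})=-\mu\,\Z_{s,t}(u\circ v),\qquad p_2=\lambda\,\Z_{s,t}(v\circ u).
\]
The $w_x$ are found as before. The form $\rmd p\wedge\rmd q$ is zero at time $s$, and at time $t$ it equals
\[
\big(\Z_{s,t}(u)\Z_{s,t}(v)-\Z_{s,t}(u\circ v)-\Z_{s,t}(v\circ u)\big)\,\rmd\mu\wedge\rmd\lambda .
\]
This proves \eqref{eq:B2}. The implications from (ii) to (iii) to (iv) were proved for fixed Hamiltonians and a fixed interval, so the last assertion of the theorem follows as well.
\end{proof}

For the plain alphabet, the theorem shows exactly how far the geometricity assumption of \cite{HL26} can be relaxed.

\begin{corollary}\label{cor:plain}
Every weakly geometric rough path, of any exponent $\alpha\in(0,1]$, is a balanced plain driver. For $\alpha>1/3$ there are no other balanced plain drivers. For every $\alpha\le1/3$ there are balanced plain drivers that are not weakly geometric.
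\end{corollary}
\begin{proof}
A weakly geometric rough path is regarded as a branched one through the morphism from $\F$ to the shuffle algebra that turns $[\,\cdot\,]_\ell$ into appending the letter $\ell$ \cite{HK15}. Under this morphism, \eqref{eq:B2} becomes the recursion that sorts the shuffles of two words according to which word supplies the last letter. For $m=1$ there is no condition, and for $m=2$ relation \eqref{eq:B2} reads $\Z([\bullet_i]_j)+\Z([\bullet_j]_i)=\Z(\bullet_i)\Z(\bullet_j)$, which is weak geometricity. An example for $\alpha\le1/3$ is given in Section \ref{ex:mid}.
\end{proof}

\begin{proposition}\label{prop:gen}
Let $\Z$ be balanced and let $\bs\gamma$ be a solution. The flow of \eqref{eq:ham} is defined, smooth and symplectic near $\gamma_{t_0}$. If $\p p_{t_1}/\p p_{t_0}$ is invertible, nearby solutions are parametrised by $(a,b)=(q_{t_0},p_{t_1})$, and their action $\mathcal S(a,b)$ satisfies
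\[
D_1\mathcal S(a,b)=p_{t_0},\qquad D_2\mathcal S(a,b)=q_{t_1}.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:rde}, solutions exist for nearby initial values and depend smoothly on them in $\mathcal P$. The claims follow from Theorem \ref{thm:main}(iv), the inverse function theorem and \eqref{eq:onshell}.
\end{proof}

\subsection{Balanced extensions}\label{sec:ext}
The It\^o lift of Brownian motion is not a balanced plain driver. The split alphabet removes this obstruction for every branched rough path. For a plain forest $u$, let $u^+$ be the split forest obtained by giving each label the sign $+$. For a split forest $u$, let $\bar u$ be the plain forest obtained by erasing the signs.

\begin{theorem}[Balanced extension]\label{thm:ext}
Let $\alpha\in(0,1]$ and let $\X$ be any $\alpha$-H\"older branched rough path over $\{1,\dots,K\}$. There is a balanced split driver $\Z$ of the same exponent such that $\Z_{s,t}(u^+)=\X_{s,t}(u)$ for every plain forest $u$. Each component of $\Z_{s,t}$ is a polynomial in the components of $\X_{s,t}$, with coefficients independent of $\X,s,t$. If $\X$ is weakly geometric, then $\Z_{s,t}(u)=\X_{s,t}(\bar u)$ for every split forest $u$.
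\end{theorem}

\begin{proof}
An infinitesimal character is a linear form on $\F$ that vanishes on $\one$ and on products of two or more trees. Let $\mathfrak g$ and $\mathfrak g'$ be the graded Lie algebras spanned by the homogeneous infinitesimal characters for the plain and the split alphabet. The bracket is the commutator of the convolution product $(\beta\otimes\beta')\Delta$. The convolution exponential maps their completions bijectively onto the groups of algebra morphisms $\F\to\R$. We use the theorem of Foissy \cite{Foi02} and Chapoton \cite{Cha10} that $\mathfrak g$ is a free Lie algebra on a set of homogeneous generators. Its use for rough paths is due to Boedihardjo and Chevyrev, see \cite[Thm.~2.3]{BC19}.

\emph{The relations define a Lie subalgebra.} Let $J\subset\F$ be the graded subspace spanned, in all degrees, by the elements
\[
c_i(u)=[u]_{i^+}-[u]_{i^-}\quad(u\text{ a forest}),\qquad b(u,v)=uv-u\circ v-v\circ u\quad(u\in\mathcal T^+,\ v\in\mathcal T^-).
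\]
We have $\Delta c_i(u)=c_i(u)\otimes\one+(\mathrm{id}\otimes c_i)\Delta u$. For a tree $u$, write $\Delta u=u\otimes\one+\sum u'\otimes u''$, where each $u''$ is a tree with the same root label as $u$. For trees $u$ and $v$, the recursion for $\Delta$ gives
\[
\Delta(u\circ v)=(u\circ v)\otimes\one+\sum u'v\otimes u''+\sum u'v'\otimes(u''\circ v'').
\]
Subtracting this and the formula for $\Delta(v\circ u)$ from $\Delta u\,\Delta v$, we find
\[
\Delta b(u,v)=b(u,v)\otimes\one+\sum u'v'\otimes b(u'',v'').
\]
Hence $\Delta J\subset J\otimes\one+\F\otimes J$, and the annihilator $J^\perp$ is a unital algebra under convolution. It follows that $\mathfrak s=\mathfrak g'\cap J^\perp$ is a graded Lie algebra, and that exponentials of elements of its completion satisfy \eqref{eq:B1} and \eqref{eq:B2}.

\emph{Restriction is surjective.} The formula $(\rho\beta)(u)=\beta(u^+)$ defines a graded Lie morphism $\rho:\mathfrak s\to\mathfrak g$. To find preimages we use oriented trees, as in \cite{Mur97}. Given a split tree $\tau$, orient each edge towards the root if its child vertex has sign $+$, and away from the root otherwise. Then forget the signs and which vertex is the root, and call the resulting labelled oriented tree $o(\tau)$. Let $\nu(\tau)$ be the number of non-root vertices with sign $-$. For homogeneous $\beta\in\mathfrak g$, define $\beta'\in\mathfrak g'$ by
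\[
\beta'(\tau)=\begin{cases}(-1)^{\nu(\tau)}\beta(w)&\text{if }o(\tau)=o(w^+)\text{ for a plain tree }w,\\0&\text{otherwise.}\end{cases}
\]
The tree $w$ is unique, because its root is the only vertex of $o(w^+)$ without an outgoing edge. Neither $o$ nor $\nu$ depends on the sign of the root, so $\beta'$ annihilates every $c_i(u)$. For $u\in\mathcal T^+$ and $v\in\mathcal T^-$, the new edge in both $u\circ v$ and $v\circ u$ points from the root of $u$ to the root of $v$. Thus $o(u\circ v)=o(v\circ u)$, while $\nu(u\circ v)=\nu(v\circ u)+1$, so $\beta'$ annihilates $b(u,v)$. We conclude that $\beta'\in\mathfrak s$ and $\rho\beta'=\beta$.

\emph{Construction of $\Z$.} Sending each free generator $\beta$ of $\mathfrak g$ to $\beta'$ defines a graded Lie morphism $\kappa:\mathfrak g\to\mathfrak s$ with $\rho\kappa=\mathrm{id}$. Set
\[
\Z_{s,t}=\exp(\kappa\log\X_{s,t}).
\]
By the Baker--Campbell--Hausdorff formula, $\exp\circ\,\kappa\circ\log$ is a group morphism, so $\Z$ satisfies Chen's relation. Since $\kappa$ is graded, $\Z_{s,t}(u)$ is a fixed linear combination of products of components of $\X_{s,t}$ of total degree $|u|$. This gives the H\"older bounds. The driver $\Z$ is balanced by the first step, and it extends $\X$ because $\rho\kappa=\mathrm{id}$.

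Finally, in degree one $\kappa$ agrees with the Lie morphism dual to $u\mapsto\bar u$. The two therefore agree on the Lie algebra generated in degree one, whose completion contains $\log\X_{s,t}$ when $\X$ is weakly geometric.
\end{proof}

\begin{remark}
The action \eqref{eq:action} for $\Z$ uses the original $K+1$ Hamiltonians and no correction terms. When $\X$ is weakly geometric, erasing signs maps a solution of the split system to a solution of the plain system with the same trace.
\end{remark}

\subsection{Applications to adjoint systems}
Let $\X$ be an arbitrary $\alpha$-H\"older branched rough path over $\{1,\dots,K\}$. Consider the RDE
\begin{equation}\label{eq:fwd}
dq=f(q;\theta)\,dt+\sum_i\sigma_i(q;\theta)\,d\X^i,\qquad q_{t_0}=a,
\end{equation}
where $f$ and $\sigma_i$ are smooth in $(q,\theta)\in\R^N\times\R^M$. We assume that it has a solution on $[t_0,t_1]$ for the given $(a,\theta)$. By Lemma \ref{lem:rde}, applied with $\theta$ as an additional constant coordinate, the solution exists for nearby data and depends smoothly on them. Let $\delta\bs q$ be its derivative in a direction $(\delta a,\delta\theta)$.

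Let $\Z$ be any balanced split driver extending $\X$. One exists by Theorem \ref{thm:ext}. Through $u\mapsto u^+$, we regard $\bs q$ and $\delta\bs q$ as elements of $(\D^+)^N$. Given smooth running costs $L,L_i$, put
\begin{equation}\label{eq:affine}
H=\scp{p}{f(q;\theta)}+L(q),\qquad H_i=\scp{p}{\sigma_i(q;\theta)}+L_i(q).
\end{equation}
The first equation in \eqref{eq:ham} is then \eqref{eq:fwd}, and the second is the adjoint equation
\begin{equation}\label{eq:adj}
dp=-\big((\p_qf)^*p+\p_qL\big)\,dt-\sum_i\big((\p_q\sigma_i)^*p+\p_qL_i\big)\,d\Z^{i^-}.
\end{equation}

\begin{proposition}\label{prop:adj}
For every $b\in\R^N$, the system \eqref{eq:fwd}, \eqref{eq:adj} has exactly one solution with $p_{t_1}=b$. Up to null paths, it is the only critical point of $\mathfrak S$ with boundary data $(a,b)$. It satisfies
\begin{equation}\label{eq:quasi}
\begin{split}
\scp{p_{t_1}}{\delta q_{t_1}}-\scp{p_{t_0}}{\delta a}={}&\int_{t_0}^{t_1}\big(\scp{p}{\p_\theta f\,\delta\theta}-\scp{\p_qL}{\delta q}\big)\,dt\\
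&+\sum_i\int_{t_0}^{t_1}\big(\scp{\bs p}{\p_\theta\sigma_i\,\delta\theta}-\scp{\p_qL_i}{\delta\bs q}\big)\,d\Z^{i^+},
\end{split}
\end{equation}
where the coefficients are evaluated along $\bs q$. In particular, $\scp{p}{\delta q}$ is conserved when $\delta\theta=0$ and there are no running costs.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:rde}, $\bs q$ is unique, and the linear equation \eqref{eq:adj} has a unique solution for each initial value $p_{t_0}$. Apply Lemma \ref{lem:int}(c) to $\scp{\bs p}{\delta\bs q}$, and use parts (a) and (b) to substitute \eqref{eq:adj} and the linearisation of \eqref{eq:fwd}. The terms containing $\p_qf$ cancel. So do those containing $\p_q\sigma_i$, because integrals against $\Z^{i^+}$ and $\Z^{i^-}$ agree. What remains is \eqref{eq:quasi}.

If two solutions have the same $p_{t_1}$, then \eqref{eq:quasi} with $\delta\theta=0$ and arbitrary $\delta a$ shows that they have the same $p_{t_0}$. The affine map $p_{t_0}\mapsto p_{t_1}$ of $\R^N$ is thus injective, and hence bijective. The statement about critical points follows from Theorem \ref{thm:main}.
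\end{proof}

\subsection{Adjoint sensitivities}
Let $C\in C^\infty(\R^N)$ and consider the cost
\[
\mathcal L(a,\theta)=C(q_{t_1})+\int_{t_0}^{t_1}L(q)\,dt+\sum_i\int_{t_0}^{t_1}L_i(\bs q)\,d\X^i,
\]
which depends on $\X$ but not on its extension.

\begin{corollary}\label{cor:sens}
Let $\bs p$ be the solution in Proposition \ref{prop:adj} with $b=\nabla C(q_{t_1})$. Then
\[
\nabla_a\mathcal L=p_{t_0},\qquad\nabla_\theta\mathcal L=\int_{t_0}^{t_1}(\p_\theta f)^*p\,dt+\sum_i\int_{t_0}^{t_1}(\p_\theta\sigma_i)^*\bs p\,d\Z^{i^+}.
\]
The trace $p$ does not depend on the choice of the balanced extension $\Z$.
\end{corollary}
\begin{proof}
Differentiate $\mathcal L$ in the direction $(\delta a,\delta\theta)$ and insert \eqref{eq:quasi}. The first formula, applied on $[t,t_1]$, identifies $p_t$ with the gradient of a function defined by $\X$ alone.
\end{proof}

\section{Variational discretisation}\label{sec:disc}
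The discrete action of \cite{HL26} uses only the increments of the driver, which limits its order. In this section we approximate the generating function of Proposition \ref{prop:gen} using the higher components of $\Z$. The construction adapts the Taylor variational integrators of \cite{SSL18}, and the proof follows the variational error analysis of \cite{MW01}. We assume that $\Z$ is balanced and that $H=0$. A drift is covered when time is one of the components of the driver.

Write \eqref{eq:ham} as $\bs\gamma=\gamma_{t_0}+\sum_{\ell\in\mathcal A}I_\ell f_\ell(\bs\gamma)$, and let $\Lambda_i=H_i-\scp{p}{\p_pH_i}$. By Lemma \ref{lem:int}(a), the action of a solution over $[s,t]$ is
\[
\scp{p_t}{q_t}+A_{s,t},\qquad A_{s,t}:=\sum_i\int_s^t\Lambda_i(\bs\gamma)\,d\Z^{i^+}.
\]
For $y\in T^*\R^N$, define $Y_1(y)=y\one$ and $Y_{k+1}(y)=y\one+\sum_\ell[\pi_kf_\ell(Y_k(y))]_\ell$, where functions act through their Taylor series at $y$. Fix $n\ge m$ and set
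\[
\Psi_{s,t}(y)=\Z_{s,t}(Y_{n+1}(y)),\qquad W_{s,t}(y)=\sum_i\Z_{s,t}\big([\pi_n\Lambda_i(Y_n(y))]_{i^+}\big).
\]
Both are finite sums over trees with at most $n$ vertices. Write $\Psi=(\Psi^q,\Psi^p)$. Given $(a,b)$, let $c$ be the solution near $b$ of $\Psi^p_{s,t}(a,c)=b$, and define
\[
\mathcal S^d_{s,t}(a,b)=\scp{b}{\Psi^q_{s,t}(a,c)}+W_{s,t}(a,c).
\]
On the grid $s_k=t_0+k\Delta t$, the method is
\begin{equation}\label{eq:method}
p_k=D_1\mathcal S^d_{s_k,s_{k+1}}(q_k,p_{k+1}),\qquad q_{k+1}=D_2\mathcal S^d_{s_k,s_{k+1}}(q_k,p_{k+1}),
\end{equation}
where the first equation is solved for $p_{k+1}$ near $p_k$.

\begin{proposition}\label{prop:disc}
Let $\Z$ be balanced, $H=0$ and $n\ge m$, and let $\bs\gamma$ be a solution on $[t_0,t_1]$. For all sufficiently small $\Delta t$, the method \eqref{eq:method} started from $\gamma_{t_0}$ is well defined, its steps are symplectic, and
\[
\max_k|(q_k,p_k)-\gamma_{s_k}|=O\big(\Delta t^{(n+1)\alpha-1}\big).
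\]
If the $H_i$ are affine in $p$, then $W$ depends only on $q$, and the linearised positions satisfy
\[
\scp{p_k}{\delta q_k}=\scp{p_{k+1}}{\delta q_{k+1}}+DW_{s_k,s_{k+1}}(q_k)\,\delta q_k .
\]
\end{proposition}

\begin{proof}
Let $\varphi_t(y)$ be the trace of the solution with initial value $y$, for $y$ in a small closed ball $U$ about $\gamma_{t_0}$. Put $h=t-s$ and $\varepsilon=h^{(n+1)\alpha}$. Estimates for functions below are uniform in $s,t$ and hold for derivatives of each fixed order.

By induction on the degree in \eqref{eq:ham}, the solution is $t\mapsto Y_m(\varphi_t(y))$. Suppose that $Y_k(\varphi_\cdot(y))$ is controlled at level $k\ge m$ and smooth in $y$. Then so is $\pi_kf_\ell(Y_k(\varphi_\cdot(y)))$. Its integral is the same as at level $m$, because the two local approximations are equal up to $\approx$. Identity \eqref{eq:J} now shows that $Y_{k+1}(\varphi_\cdot(y))$ is controlled at level $k+1$ and smooth in $y$. At level $n$, the error in the local approximation of an integral is a linear functional of the integrand with norm $O(\varepsilon)$. Therefore
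\begin{equation}\label{eq:local}
\varphi_t-\Psi_{s,t}\circ\varphi_s=O(\varepsilon),\qquad A_{s,t}-W_{s,t}\circ\varphi_s=O(\varepsilon)\qquad\text{on }U.
\end{equation}

The maps $\varphi_t$ are symplectic and have uniformly bounded derivatives, so $(D\varphi_t)^{-1}$ is uniformly bounded. After shrinking $U$, the inverse function theorem gives $r>0$ such that each $\varphi_t$ is injective on $U$ and its image contains the ball $B_t$ of radius $r$ about $\gamma_t$. The inverses have uniformly bounded derivatives on these balls. By \eqref{eq:local}, the flow $\Phi_{t,s}=\varphi_t\circ\varphi_s^{-1}$ differs from $\Psi_{s,t}$ by $O(\varepsilon)$ on $B_s$, and both are $\mathrm{id}+O(h^\alpha)$.

For small $h$ and $(a,b)$ within $r/2$ of $\gamma_s$, the equations $\Phi^p_{t,s}(a,c)=b$ and $\Psi^p_{s,t}(a,c)=b$ are thus solved by contraction, and their solutions differ by $O(\varepsilon)$. Using \eqref{eq:local} again, we obtain
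\[
\mathcal S^d_{s,t}-\mathcal S_{s,t}=O(\varepsilon),
\]
where $\mathcal S_{s,t}$ is the generating function of Proposition \ref{prop:gen} on $[s,t]$. That proposition also gives $D_1\mathcal S_{s,t}(a,b)=b+O(h^\alpha)$. Hence \eqref{eq:method} is solved by contraction for starting points within $r/4$ of $\gamma_s$, and the resulting step differs from $\Phi_{t,s}$ by $O(\varepsilon)$. It is symplectic because $p_k\rmd q_k+q_{k+1}\rmd p_{k+1}=\rmd\mathcal S^d$ is closed.

Put $y_k=\varphi_{s_k}^{-1}(q_k,p_k)$. As long as $(q_k,p_k)$ is within $r/4$ of $\gamma_{s_k}$, both $(q_{k+1},p_{k+1})$ and $\varphi_{s_{k+1}}(y_k)$ lie in $B_{s_{k+1}}$, and so $|y_{k+1}-y_k|=O(\Delta t^{(n+1)\alpha})$. Summing these bounds and applying $\varphi_{s_{k+1}}$ gives the stated error at step $k+1$. Since $(n+1)\alpha>1$, this error is less than $r/4$ for small $\Delta t$, and the induction continues to $t_1$.

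For affine Hamiltonians as in \eqref{eq:affine}, we have $\Lambda_i=L_i(q)$, and the position components of $Y_k$ do not depend on the momentum. Thus $\mathcal S^d(a,b)=\scp{b}{\Psi^q(a)}+W(a)$, and the last identity is the first equation of \eqref{eq:method} paired with $\delta q_k$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Pure area driver}
This example shows what controlled variations add in the setting of \cite{HL26}. Let $\alpha\in(\frac13,\frac12)$ and $K=2$. Let $\Z$ be the geometric rough path whose only nonzero components in degrees one and two are
\[
\Z_{s,t}([\bullet_1]_2)=-\Z_{s,t}([\bullet_2]_1)=t-s .
\]
Take $N=1$, $H=H_1=0$ and $H_2=p^2/2$. The solution with data $(a,b)$ is $\bs q=a\one+b\,\bullet_2$, $\bs p=b\one$, and its trace is constant. For any smooth function $g$, consider instead
\[
\bs q_t=\Big(a+\int_{t_0}^tg_r\,dr\Big)\one,\qquad\bs p_t=b\one+g_t\,\bullet_1 .
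\]
Since $\int_s^t\bs p\,d\Z^2=\int_s^tg_r\,dr$, the traces in \eqref{eq:ham} agree. In accordance with \cite[Thm.~2.1]{HL26}, this path is stationary under smooth variations. So every smooth curve starting from $a$ is the position of such a stationary path. By Theorem \ref{thm:main}, the path is a critical point in our sense only if $g=0$.

\subsection{It\^o driver}
Let $m=2$. The balanced extension is then unique, since \eqref{eq:B1} and \eqref{eq:B2} force
\[
\Z(\bullet_{i^\pm})=\X(\bullet_i),\qquad\Z([\bullet_{i^+}]_{j^\pm})=\X([\bullet_i]_j),\qquad\Z([\bullet_{i^-}]_{j^\pm})=\X(\bullet_i)\X(\bullet_j)-\X([\bullet_j]_i).
\]
For the It\^o lift of a Brownian motion $B$, the last expression is the iterated integral computed with right endpoints. Take $K=N=1$, $t_0=0$, $H=0$ and $H_1=pq$, so that $q_t=q_0e^{B_t-t/2}$. The plain driver gives $p_t=p_0e^{-B_t-t/2}$, and the symplectic form decays like $e^{-t}$. The balanced extension gives $p_t=p_0e^{-B_t+t/2}$, which is the correct adjoint.

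\subsection{A non-geometric balanced driver}\label{ex:mid}
Let $K=1$ and use the plain alphabet. Let $\beta$ be the infinitesimal character with $\beta([\bullet\bullet])=1$ and $\beta([[\bullet]])=-1$ that vanishes on all other trees. Then $\Z_{s,t}=\exp((t-s)\beta)$ is an $\alpha$-H\"older branched rough path for every $\alpha\le1/3$. The computation of $\Delta J$ in Section \ref{sec:ext} applies equally to the plain alphabet. In degree three, $J$ is spanned by $\bullet\,[\bullet]-[[\bullet]]-[\bullet\bullet]$, which $\beta$ annihilates. Hence $\Z$ is balanced. It is not weakly geometric, as that would require $\Z([\bullet\bullet])=2\Z([[\bullet]])$. Up to a constant factor, $\beta$ is the leading correction in the modified equation of the implicit midpoint rule \cite[Ch.~IX]{HLW06}.

\section{Conclusion and future work}\label{sec:concl}
For smooth Hamiltonians on $T^*\R^N$, we have identified the branched rough paths for which the Type-II principle holds and described its critical points. Geometricity is necessary only when a single driver of exponent greater than $1/3$ acts on both position and momentum. With a second driver for the momentum, every branched rough path is covered, together with its adjoint systems. Two questions remain outside the scope of these results.
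\begin{itemize}
\item \textbf{Manifolds.} Balanced drivers satisfy a product rule on $\D^+\times\D^-$, but in general not the chain rule. A version of the principle on $T^*Q$ would need additional structure on $Q$, such as a connection.
\item \textbf{Restricted classes of Hamiltonians.} Our necessity proof uses general polynomial Hamiltonians. We have not determined the weakest relations for smaller classes, such as separable Hamiltonians.
\end{itemize}

\appendix
\section{Calculus of variations of branched rough paths}\label{app}
We use the sewing lemma \cite[Lem.~4.2]{FH20} in the following form. If $|\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}|\le C|t-s|^{(m+1)\alpha}$ for $s\le r\le t$, then there is a unique additive function $\approx\Xi$. It is the limit of the Riemann sums of $\Xi$, and the error constant is $O(C)$.

\begin{lemma}\label{lem:int}
For any driver, \eqref{eq:germ} defines an integral that is bilinear and continuous in $(\bs y,\bs x)\in\D\times\D^\pm$. It has the following properties.
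\begin{enumerate}[(a)]
\item $\int_s^t\bs y\,d(I_\ell\bs g)=\int_s^t\bs y\bs g\,d\Z^\ell$ for $\bs g\in\D$ and $\ell\in\mathcal A$.
\item If $\bs x$ or $\bs y$ is a Lipschitz function times $\one$, the integral is the Riemann--Stieltjes integral of the traces. For smooth $\phi$, $\int\phi\bs y\,d\bs x=\int\phi\,d\big(\int_{t_0}^\cdot\bs y\,d\bs x\big)$.
\item If $\Z$ is balanced, then $\int_s^t\bs g\,d\Z^{i^+}=\int_s^t\bs g\,d\Z^{i^-}$ for $\bs g\in\D$, and for $\bs x\in\D^+$, $\bs y\in\D^-$,
\[
x_ty_t-x_sy_s=\int_s^t\bs y\,d\bs x+\int_s^t\bs x\,d\bs y .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Xi_{s,t}$ be the right hand side of the approximation in \eqref{eq:germ}. Fix $s\le r\le t$, and write $h=t-s$, $\Gamma=\Gamma_{r,s}$ and $R=R^x$. By \eqref{eq:Gamma} and multiplicativity, $\Gamma(\bs x_s\circ\bs y_s)=\Z_{s,r}(\bs x_s\circ\bs y_s)\one+\Gamma\bs x_s\circ\Gamma\bs y_s$. Consequently
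\begin{equation}\label{eq:dXi}
\begin{split}
\Xi_{s,t}-\Xi_{s,r}-\Xi_{r,t}={}&y_s(R_{s,t}-R_{s,r}-R_{r,t})-(y_r-y_s)R_{r,t}\\
&-\Z_{r,t}\big(\bs x_r\circ\bs y_r-\Gamma\bs x_s\circ\Gamma\bs y_s\big).
\end{split}
\end{equation}
The second term is $O(h^{(m+1)\alpha})$. Put $\eta=\bs x_r-\Gamma\bs x_s=O_m$. The coefficient of $\one$ in $\eta$ is $R_{s,r}$, and $\Z_{r,t}(\eta)=R_{s,t}-R_{r,t}$. Since $\bs x_r-x_r\one=O_1$ and $\Gamma\bs y_s-y_s\one=O_1$,
\[
\bs x_r\circ\bs y_r-\Gamma\bs x_s\circ\Gamma\bs y_s=\bs x_r\circ(\bs y_r-\Gamma\bs y_s)+\eta\circ\Gamma\bs y_s=y_s(\eta-R_{s,r}\one)+O_{m+1}.
\]
The first and third terms of \eqref{eq:dXi} therefore cancel up to $O(h^{(m+1)\alpha})$. All constants are $O(\|\bs x\|\|\bs y\|)$, so the sewing lemma gives existence and continuity.

(a) Let $\bs x=I_\ell\bs g$, and let $E_s$ be the part of degree $m$ of $[\bs g_s]_\ell$. Then $R^x_{s,t}\approx\Z_{s,t}(E_s)$, and so $y_sR^x_{s,t}\approx\Z_{s,t}(E_s\circ\bs y_s)$. Hence
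\[
\Xi_{s,t}\approx\Z_{s,t}([\bs g_s]_\ell\circ\bs y_s)\approx\Z_{s,t}([\pi(\bs g_s\bs y_s)]_\ell).
\]

(b) In both cases $\Xi_{s,t}=y_s(x_t-x_s)$. Replacing $\bs y$ by $\phi\bs y$ replaces $\Xi_{s,t}$ by $\phi_s\Xi_{s,t}\approx\phi_s\int_s^t\bs y\,d\bs x$. Both claims follow by taking Riemann sums.

(c) The first claim is immediate from \eqref{eq:B1}. For the second, write $\bs x_s=x_s\one+u$ and $\bs y_s=y_s\one+v$, where $u$ and $v$ are bounded linear combinations of trees in $\mathcal T^+$ and $\mathcal T^-$. We have
\[
x_ty_t\approx\Z_{s,t}(\bs x_s)\Z_{s,t}(\bs y_s)+x_sR^y_{s,t}+y_sR^x_{s,t}.
\]
Subtracting $x_sy_s$ and the two approximations \eqref{eq:germ} gives
\[
x_ty_t-x_sy_s-\int_s^t\bs y\,d\bs x-\int_s^t\bs x\,d\bs y\approx\Z_{s,t}(uv-u\circ v-v\circ u).
\]
On the right, the terms of degree at most $m$ vanish by \eqref{eq:B2}, and the others are $\approx0$. The left side is additive, so it vanishes.
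\end{proof}

The next lemma is the counterpart, for controlled test paths, of the fundamental lemmas for smooth test functions in \cite[Lem.~B.4]{CHLN22} and \cite[App.~A]{HL26}.

\begin{lemma}\label{lem:fund}
Let $\Z$ be balanced, and let $\bs e\in\D^\pm$ have $e_{t_0}=0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\bs e$ is null.
\item $\int_{t_0}^{t_1}\bs\xi\,d\bs e=0$ for all $\bs\xi\in\D^\mp$.
\item $\int_{t_0}^{t_1}\bs\xi\,d\bs e=0$ for all $\bs\xi\in\D^\mp$ that vanish near $t_0$ and $t_1$.
\end{enumerate}
Moreover, the null paths form an ideal of $\D$ that is stable under $I_0$ and every $I_\ell$.
\end{lemma}
\begin{proof}
Assume (a). Taking $\bs g=\Gamma_{\cdot,t_0}u$ in the definition of a null path gives $\Z_{s,t}([\bs e_s\,\Gamma_{s,t_0}u]_\ell)\approx0$ for all forests with $|u|<m$. The operator $\Gamma_{s,t_0}$ on $\pi\F$ is unitriangular with bounded entries, so its inverse is bounded uniformly in $s$. It follows that $\Z_{s,t}([\bs e_sv]_\ell)\approx0$ for all forests with $|v|<m$. Since the trace of $\bs e$ is zero,
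\[
\int_s^t\bs e\,d\bs\xi\approx\Z_{s,t}(\bs\xi_s\circ\bs e_s)\approx0 .
\]
This integral therefore vanishes, and (b) follows from Lemma \ref{lem:int}(c). Clearly (b) implies (c).

Assume (c). Testing with $\phi\in C_c^\infty(t_0,t_1)$ shows that the trace $e$ is constant, and hence zero. Testing with $\phi\bs\xi$ and using Lemma \ref{lem:int}(b) shows that $\int_s^t\bs\xi\,d\bs e=0$ for all $s\le t$ and all $\bs\xi\in\D^\mp$. For $\bs\xi=I_{i^\mp}\bs g$, parts (a) and (c) of Lemma \ref{lem:int} give
\[
\int_s^t\bs e\bs g\,d\Z^{i^\pm}=\int_s^t\bs e\bs g\,d\Z^{i^\mp}=\int_s^t\bs e\,d\bs\xi=-\int_s^t\bs\xi\,d\bs e=0 .
\]
This proves (a).

The ideal property is immediate from the definition. If $\bs e\in\D$ is null, then $I_0\bs e=0$. Also $\int\bs\xi\,d(I_{i^\pm}\bs e)=\int\bs\xi\bs e\,d\Z^{i^\pm}=0$ for all $\bs\xi$, so $I_{i^\pm}\bs e$ is null by the equivalence just proved.
\end{proof}

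Finally, we record some standard facts on RDEs in the form needed above. If $\bs g$ is controlled at level $k\ge m$ and $\bs G_t=\big(\int_{t_0}^t\bs g\,d\Z^\ell\big)\one+[\bs g_t]_\ell$, then \eqref{eq:Gamma} gives
\begin{equation}\label{eq:J}
\bs G_t-\Gamma_{t,s}\bs G_s=\Big(\int_s^t\bs g\,d\Z^\ell-\Z_{s,t}([\bs g_s]_\ell)\Big)\one+[\bs g_t-\Gamma_{t,s}\bs g_s]_\ell=O_{k+1},
\end{equation}
with a constant that is $O(\|\bs g\|)$.

\begin{lemma}\label{lem:rde}
Let $\Z$ be any driver, and let the sums below run over $\ell\in\mathcal A\cup\{0\}$.
\begin{enumerate}[(a)]
\item If $\bs A_\ell$ are $d\times d$ matrices with entries in $\D$ and $V\bs\xi=\sum I_\ell(\bs A_\ell\bs\xi)$, then $\mathrm{id}-V$ is invertible on $\D^d$.
\item If $f_\ell$ are smooth vector fields on $\R^d$, then $\bs y=y_0+\sum I_\ell f_\ell(\bs y)$ has at most one solution in $\D^d$. The set of $y_0\in\R^d$ for which it has one is open, and the solution is a smooth $\D^d$-valued function of $y_0$.
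\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bs g$ be controlled on $[r,r+h]$ with $\bs g_r=0$. All its coefficients are then $O(h^\alpha\|\bs g\|)$, and hence so is $\|I_0\bs g\|$, with integrals now starting from $r$. For $\ell\in\mathcal A$, let $E_s$ be the part of degree $m$ of $[\bs g_s]_\ell$. Then
\[
(I_\ell\bs g)_t-\Gamma_{t,s}(I_\ell\bs g)_s=\pi(\bs G_t-\Gamma_{t,s}\bs G_s)+\pi\Gamma_{t,s}E_s .
\]
Both terms are $O_m$ with constant $O(h^\alpha\|\bs g\|)$, the first by \eqref{eq:J}. Thus $V$ is a contraction on the controlled paths on $[r,r+h]$ that vanish at $r$, for some $h>0$ independent of $r$.

Now consider $\bs\xi-V\bs\xi=\bs\eta$. At $t_0$ this is a unitriangular system, which determines $\bs\xi_{t_0}$. Given the unique solution on $[t_0,r]$, extend it to a controlled path by $\Gamma_{t,r}\bs\xi_r$ for $t\ge r$. The correction required on $[r,r+h]$ vanishes at $r$, and it solves an equation of the same form whose right hand side vanishes at $r$. It exists and is unique by contraction. Finitely many steps reach $t_1$.

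(b) The difference of two solutions satisfies a homogeneous equation of the type in (a), so it is zero. The map $\bs y\mapsto\bs y-\sum I_\ell f_\ell(\bs y)$ is smooth on $\D^d$, and its derivative is invertible by (a). The inverse function theorem gives the remaining claims.
\end{proof}

\begin{thebibliography}{CHLN22}
\bibitem[AMS97]{AMS97} A.~L. Ara\'ujo, A.~Murua and J.~M. Sanz-Serna. Symplectic methods based on decompositions. \emph{SIAM J. Numer. Anal.} 34 (1997), 1926--1947.
\bibitem[BC19]{BC19} H.~Boedihardjo and I.~Chevyrev. An isomorphism between branched and geometric rough paths. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55 (2019), 1131--1148.
\bibitem[BFT23]{BFT23} C.~Bellingeri, E.~Ferrucci and N.~Tapia. Branched It\^o formula and natural It\^o--Stratonovich isomorphism. arXiv:2312.04523.
\bibitem[Cha10]{Cha10} F.~Chapoton. Free pre-Lie algebras are free as Lie algebras. \emph{Canad. Math. Bull.} 53 (2010), 425--437.
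\bibitem[CHLN22]{CHLN22} D.~Crisan, D.~D. Holm, J.-M. Leahy and T.~Nilssen. Variational principles for fluid dynamics on rough paths. \emph{Adv. Math.} 404 (2022), 108409.
\bibitem[CS94]{CS94} M.~P. Calvo and J.~M. Sanz-Serna. Canonical B-series. \emph{Numer. Math.} 67 (1994), 161--175.
\bibitem[DHP23]{DHP23} T.~Diamantakis, D.~D. Holm and G.~A. Pavliotis. Variational principles on geometric rough paths and the L\'evy area correction. \emph{SIAM J. Appl. Dyn. Syst.} 22 (2023); arXiv:2208.13706.
\bibitem[FH20]{FH20} P.~K. Friz and M.~Hairer. \emph{A Course on Rough Paths}. Second edition, Springer, 2020.
\bibitem[Foi02]{Foi02} L.~Foissy. Finite-dimensional comodules over the Hopf algebra of rooted trees. \emph{J. Algebra} 255 (2002), 89--120.
\bibitem[Gub10]{Gub10} M.~Gubinelli. Ramification of rough paths. \emph{J. Differential Equations} 248 (2010), 693--721.
\bibitem[Hai14]{Hai14} M.~Hairer. A theory of regularity structures. \emph{Invent. Math.} 198 (2014), 269--504.
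\bibitem[HHW18]{HHW18} J.~Hong, C.~Huang and X.~Wang. Symplectic Runge--Kutta methods for Hamiltonian systems driven by Gaussian rough paths. \emph{Appl. Numer. Math.} 129 (2018), 120--136.
\bibitem[HK15]{HK15} M.~Hairer and D.~Kelly. Geometric versus non-geometric rough paths. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015), 207--251.
\bibitem[HL26]{HL26} R.~Hu and M.~Leok. Rough variational principles and applications to adjoint systems. arXiv:2609.06337.
\bibitem[HLW06]{HLW06} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Second edition, Springer, 2006.
\bibitem[LZ11]{LZ11} M.~Leok and J.~Zhang. Discrete Hamiltonian variational integrators. \emph{IMA J. Numer. Anal.} 31 (2011), 1497--1532.
\bibitem[Mur97]{Mur97} A.~Murua. On order conditions for partitioned symplectic methods. \emph{SIAM J. Numer. Anal.} 34 (1997), 2204--2211.
\bibitem[MW01]{MW01} J.~E. Marsden and M.~West. Discrete mechanics and variational integrators. \emph{Acta Numer.} 10 (2001), 357--514.
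\bibitem[SS16]{SS16} J.~M. Sanz-Serna. Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. \emph{SIAM Rev.} 58 (2016), 3--33.
\bibitem[SSL18]{SSL18} J.~Schmitt, T.~Shingel and M.~Leok. Lagrangian and Hamiltonian Taylor variational integrators. \emph{BIT} 58 (2018), 457--488.
\bibitem[TL24]{TL24} B.~K. Tran and M.~Leok. Geometric methods for adjoint systems. \emph{J. Nonlinear Sci.} 34 (2024).
\end{thebibliography}

\end{document}
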